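# OVERCROWDING OF LEVELS IN THE TRANSITION FROM POISSON TO GAUSSIAN UNITARY STATISTICS: THE $n^2\ln\ln n$ LAW

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Uncorrelated levels and the levels of the Gaussian unitary ensemble (GUE) differ sharply in their resistance to compression. An interval of a few mean spacings contains $n$ Poisson levels with probability roughly $e^{-n\ln n}$, and $n$ GUE levels with probability roughly $e^{-n^2\ln n}$. The standard model for the transition between the two statistics, due to Rosenzweig and Porter [1], is the $N\times N$ matrix

$$H=A+\frac{\lambda}{N}V,\qquad A=\operatorname{diag}(a_1,\dots,a_N). \tag{1.1}$$

Here $V$ is complex hermitian with density proportional to $\exp(-\frac12\operatorname{tr}V^2)$. The $a_j$ have density $p$ and are independent of each other and of $V$. We fix $\lambda>0$ and an energy $E$, and assume throughout that, for some $\alpha>0$,

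$$p\ \text{is bounded},\qquad p(E)>0,\qquad |p(E+x)-p(E)|\le C|x|^{\alpha}. \tag{1.2}$$

The two-point function of this model was studied by Pandey [2] and Guhr [3]. Kunz and Shapiro [4] derived it from the contour integrals of Brézin and Hikami [5]. It depends only on the unfolded coupling $\Lambda=\lambda p(E)$, and they showed that for every $\Lambda>0$ the levels repel at short distances and attract at long distances.

This raises a question. Levels forced into a short interval repel each other, but they may also gather distant levels around them. Can the attraction change the cost of compression? We therefore study

$$P_n(s)=\operatorname{Prob}(\mathcal N\ge n), \tag{1.3}$$

where $\mathcal N$ is the number of eigenvalues in the interval of length $s/(Np(E))$ centred at $E$.

For the pure Gaussian ensembles the answer is known. Following Coulomb gas predictions [6], Holcomb and Valkó [7] proved that the corresponding probability for the $\mathrm{Sine}_\beta$ process is $\exp[-\frac\beta2n^2\ln n+O(n^2)]$. They also found the large deviation function for long intervals. For (1.1), estimates of Minami type [8] give only the Poisson bound $(Cs)^n/n!$. Venturelli et al. and Delapalme et al. [9] computed counting statistics by the replica method, but in the fractal phase and at the Thouless scale or above. To our knowledge the behaviour of (1.3) at large $n$ has not been considered.

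We show that it follows neither of the two classical laws. For fixed $s$, as $n\to\infty$ with any $N\ge n^2$,

$$P_n(s)=\exp\left[-\frac{n^2}{2}\ln\left(\frac{128\,\Lambda^2\ln n}{e^2s^2}\right)+o(n^2)\right]. \tag{1.4}$$

More generally, for all $s=o(\sqrt n)$ the exponent is a function of one scaling variable, which we express by complete elliptic integrals (Theorem 1). For fixed $s$ we also determine how the event occurs. The $n$ levels lie at the centre of a semicircular droplet of about $n^2/(2\ln n)$ levels (Theorem 2).

The mechanism is simple. In units of $\lambda/N$, placing $M$ diagonal entries within a distance of order $\sqrt M$ of $E$ costs $\frac12M\ln M$. The perturbation turns them into a GUE spectrum of central density $\sqrt M/\pi$, in which overcrowding costs about $n^2\ln(n/\sqrt M)$. The sum is smallest at $M\approx n^2/(2\ln n)$. The main work is to prove that no other diagonal does better. This rests on a pointwise comparison, for a fixed matrix $A$ and large $n$, between the $n$-point functions of $A+V$ and of the sine process.

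## 2. CORRELATION FUNCTIONS FOR A FIXED DIAGONAL

From now on energies are measured from $E$ in units of $\lambda/N$. Then $H=A+V$, the $a_j$ have density $\nu/N$, and $\mathcal N$ counts the eigenvalues $\lambda_j$ in $I$, where

$$\nu(a)=\lambda\,p(E+\lambda a/N),\qquad I=[-\sigma/2,\sigma/2],\qquad \sigma=s/\Lambda. \tag{2.1}$$

Averages are written $\langle\cdot\rangle$. The positive constants $C,c$ may change from line to line. They are absolute in this section, and may depend on $p,E,\lambda$ afterwards.

We need two facts, both proved in the appendix. The first concerns sums $f(\kappa)=\sum_{j=1}^nc_je^{i\kappa x_j}$ with $x_j\in I$. For $\eta>0$ put

$$m=n+\eta\sigma,\qquad \|f\|=\max_{[-\eta,\eta]}|f|,\qquad h(\delta)=\sqrt\delta+\delta.$$

Then

$$|f(\kappa)|\le \|f\|\,e^{Cm\,h(\delta)}\quad\text{if }\kappa\in\mathbb C,\ \operatorname{dist}(\kappa,[-\eta,\eta])\le\delta\eta, \tag{2.2}$$

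$$\|f\|^2\le \frac{Cm^2}{\eta}\int_{-\eta}^{\eta}|f(\kappa)|^2d\kappa. \tag{2.3}$$

The second concerns the sine process of density $\eta/\pi$, whose kernel is $S_\eta(x)=\sin(\eta x)/\pi x$. Its $n$-point function is

$$\det S_\eta(x_i-x_j)=\frac1{n!\,(2\pi)^n}\int_{[-\eta,\eta]^n}|D(\kappa)|^2d\kappa,\qquad D(\kappa)=\det\left(e^{i\kappa_lx_j}\right). \tag{2.4}$$

The binomial moment

$$Z_n(q)=\frac1{n!}\int_{I^n}\det S_\eta(x_i-x_j)\,dx,\qquad q=\frac{\eta\sigma}{\pi n}, \tag{2.5}$$

depends only on $n$ and $q$, and increases with $q$. Let $\mathbf K(k),\mathbf E(k)$ be the complete elliptic integrals of modulus $k$. For $0<q\le1$ define $k,\varphi,J$ by

$$q=\frac{k}{\mathbf E(k)},\qquad \varphi(q)=\frac{\pi^2}{2}\int_k^1\frac{d\tau}{\tau\,\mathbf E(\tau)^2},\qquad J(q)=\frac{\varphi(q)}2-\frac{\pi^2q^2}{8}\left(k^{-2}-1\right). \tag{2.6}$$

Then, uniformly in $0<q\le 1$,

$$\ln Z_n(q)=-n^2J(q)+O(n\ln n). \tag{2.7}$$

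Moreover $J(1)=0$ and

$$\frac{dJ}{d(q^2)}=-\frac{\pi^2}{8}\left(k^{-2}-1\right),\qquad J(q)=-\ln q+\text{const}+O(q^2). \tag{2.8}$$

**The saddle point.** Let $A$ be fixed, with distinct entries, and put

$$G(z)=\sum_j\frac1{z-a_j},\qquad g_x(Y)=\sum_j\frac1{(x-a_j)^2+Y},\qquad F(z)=\frac{z^2}2+\sum_j\ln(z-a_j). \tag{2.9}$$

Let $v(x)$ be the least $y\ge0$ with $g_x(y^2)\le1$. This continuous function of compact support was introduced by Biane [10]. Its graph has been used as a steepest descent contour in proofs of universality [11].

We have $\partial_Y\operatorname{Re}F(x+i\sqrt Y)=\frac12(g_x(Y)-1)$. Hence $\Phi(x)=\max_{y\ge0}\operatorname{Re}F(x+iy)$ is attained only at $y=v(x)$. It follows that $\Phi$ is $C^1$, with

$$\Phi'(x)=z+G(z),\qquad z=x+iv(x), \tag{2.10}$$

the right side being real. Since $\Phi(x)\ge(x^2-1)/2$, the function $\Phi$ has a minimum point $u$. The point $\omega=u+iv(u)$ satisfies $\omega+G(\omega)=0$.

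We call $A$ **$\eta$-regular** if

$$g_u(\eta^2)\le1,\qquad g_u(4\eta^2)\le\tfrac12 . \tag{2.11}$$

This property persists when $\eta$ increases. Assume that it holds, and write $d=|x-u|$. For $0\le\gamma\le1$ and $\epsilon>0$,

$$g_u\big((1+3\gamma)\eta^2\big)\le1-\gamma/2,\qquad g_x(Y+d^2/\epsilon)\le(1+\epsilon)\,g_u(Y). \tag{2.12}$$

The first inequality is convexity in $Y$. The second follows from $(u-a)^2\le(1+\epsilon)[(x-a)^2+d^2/\epsilon]$. We deduce that

$$v(x)\le\eta+3d,\qquad |(v^2)'(x)|\le8(\eta+d)\quad\text{where }v(x)>0. \tag{2.13}$$

For the first bound, combine the inequalities (2.12) with $\gamma=\min(1,d/\eta)$ and $\epsilon=\gamma/2$. For the second, $\epsilon=\frac12$ gives $g_x(Y_1)\le\frac34$ at $Y_1=4\eta^2+2d^2$. At $Y=v^2$ we have $g_x=1$, so $|\partial_Yg|\ge1/(4Y_1)$ by convexity, while $|\partial_xg|\le2|\partial_Yg|^{1/2}$ by the Schwarz inequality. Implicit differentiation gives $|(v^2)'|\le4\sqrt{Y_1}$.

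Next we bound $\operatorname{Re}F$ away from the saddle. For $Y\ge\eta^2$, (2.12) gives $1-g_u(Y)\ge\frac12\min\big(1,(Y-\eta^2)/3\eta^2\big)$. Integrating in $Y$,

$$\operatorname{Re}F(u+i\tau)\le\Phi(u)-\tfrac18(|\tau|-\eta)_+^2 . \tag{2.14}$$

For the horizontal direction put $r_j=(\omega-a_j)^{-1}$ and $r_j'=(z-a_j)^{-1}$. For any $z$,

$$z+G(z)=(z-\omega)\Big(1-\sum_jr_jr_j'\Big). \tag{2.15}$$

Take $z=x+iv(x)$. Then $\sum|r_j|^2\le1$, $\sum|r_j'|^2\le1$, and

$$2\operatorname{Re}\Big(1-\sum r_jr_j'\Big)=\Big(1-\sum|r_j|^2\Big)+\Big(1-\sum|r_j'|^2\Big)+|\bar z-\omega|^2\sum|r_j|^2|r_j'|^2 .$$

The entries with $|a_j-u|>4\eta$ contribute at most $\frac54g_u(4\eta^2)\le\frac58$ to $\sum|r_j|^2$. For the other entries, (2.13) gives $|r_j'|^{-2}\le41\max(\eta,d)^2$. The right side is therefore at least $\frac38\cdot\frac1{41}\min(1,d^2/\eta^2)$, and so $|\Phi'(x)|\ge c\,d\min(1,d^2/\eta^2)$. Since $\Phi'$ is continuous and $u$ is a minimum,

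$$\Phi(x)-\Phi(u)\ge c\,\eta^2\min\big((d/\eta)^2,(d/\eta)^4\big). \tag{2.16}$$

**Comparison with the sine process.** The $n$-point function of $A+V$ is $\rho_n^A=\det\mathcal K(x_i,x_j)$, with [5, 12]

$$\mathcal K(x,x')=\frac1{2\pi}\sum_je^{-(x-a_j)^2/2}\int_{\mathbb R}d\tau\;e^{(w-x')^2/2}\prod_{l\ne j}\frac{w-a_l}{a_j-a_l},\qquad w=u+i\tau. \tag{2.17}$$

Let $\Gamma$ be the positively oriented boundary of the region $|\operatorname{Im}z|<y(\operatorname{Re}z)$, where $y=(v^2+1)^{1/2}$. We write the sum over $j$ as an integral on $\Gamma$, and compensate the pole at $z=w$ when it lies inside. This gives

$$\mathcal K(x,x')=e^{(x'^2-x^2)/2+u(x-x')}\int e^{(z-u)x-(w-u)x'}\,d\Omega(z,w). \tag{2.18}$$

The complex measure $\Omega$ is the sum of two parts:

$$\frac{d\tau}{2\pi}\quad\text{on } z=w,\ |\tau|<y(u),\qquad\qquad \frac{e^{F(w)-F(z)}}{4\pi^2i\,(w-z)}\,dz\,d\tau\quad\text{on } z\in\Gamma,\ \tau\in\mathbb R.$$

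The prefactor in (2.18) drops out of the determinant. By Andréief's identity,

$$\rho_n^A=\frac1{n!}\int D(\kappa)\,D(-\tau)\,d\Omega^{\otimes n},\qquad \kappa_l=-i(z_l-u).$$

Let all $x_j$ lie in $I$. As a function of each of its variables, $D$ is a sum to which (2.2) and (2.3) apply. Put $d=|\operatorname{Re}z-u|$. By (2.13), $\kappa$ lies within $4d+1$ of $[-\eta,\eta]$. We apply (2.2) to one variable after another, then (2.3) in the same way, and finally (2.4). The result is

$$\rho_n^A\le\left(\frac{Cm^2\,\mathcal I}{\eta}\right)^n\det S_\eta(x_i-x_j),\qquad
\mathcal I=\int e^{Cm\left[h\left(\frac{4d+1}\eta\right)+h\left(\frac{(|\tau|-\eta)_+}{\eta}\right)\right]}d|\Omega| . \tag{2.19}$$

Suppose that $m\le\eta^2$, and put $\xi=m(m/\eta^2)^{1/7}$. Then $m\,h(1/\eta)\le2\xi$, so the first part of $\Omega$ contributes at most $C\eta e^{C\xi}$ to $\mathcal I$.

On $\Gamma$ we have $\operatorname{Re}F(z)\ge\Phi(\operatorname{Re}z)-\frac12$, because $\partial_Y\operatorname{Re}F\ge-\frac12$. Also $|dz|\le C(\eta+d)\,d(\operatorname{Re}z)$ by (2.13). Thus (2.14) and (2.16) control the second part. Half of the decay that they provide absorbs the growing factor in (2.19), since $h$ is subadditive and

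$$\sup_{\delta\ge0}\left[Cm\,h(\delta)-c\,\eta^2\min(\delta^2,\delta^4)\right]\le C'\xi .$$

With the other half, and with $|w-z|^{-1}\le d^{-1/2}|\tau-\operatorname{Im}z|^{-1/2}$, the integral over $\tau$ gives a factor $C\eta^{1/2}$ and the integral over $z$ a factor $C\eta^{3/2}$. Hence $\mathcal I\le C\eta^2e^{C\xi}$. We have proved the following bound, in which $N$ does not appear.

**Proposition.** *If $A$ is $\eta$-regular and $m=n+\eta\sigma\le\eta^2$, then on $I^n$*

$$\rho_n^A(x_1,\dots,x_n)\le\exp\Big\{Cn\big[m(m/\eta^2)^{1/7}+\ln2\eta\big]\Big\}\,\det S_\eta(x_i-x_j). \tag{2.20}$$

**The reverse inequality for the GUE.** For $A=0$ in dimension $M$, the kernel is $(2\pi)^{-1/2}e^{-(x^2+x'^2)/4}\sum_{l<M}\mathrm{He}_l(x)\mathrm{He}_l(x')/l!$, where the $\mathrm{He}_l$ are the monic Hermite polynomials. Fix $0<\epsilon<\frac12$ and take $\eta=(1-\epsilon)\sqrt M$. For $f$ as above,

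$$f(\kappa)\,e^{\kappa^2/2}=\sum_{l\ge0}\gamma_l\frac{(i\kappa)^l}{l!},\qquad \gamma_l=\sum_jc_j\mathrm{He}_l(x_j).$$

Put $U=\sum_{l<M}|\gamma_l|^2/l!$, and let $\kappa$ be real with $r=|\kappa|/\sqrt M\le1-\epsilon$. Bound the terms $l<M$ by the Schwarz inequality. Bound the others by Cauchy's estimate on the circle of radius $\sqrt M$, where $|f|\le e^{Cm}\|f\|$ by (2.2). This gives

$$|f(\kappa)|\le U^{1/2}+\epsilon^{-1}\|f\|\exp\Big\{Cm+M\big[\ln r+\tfrac12(1-r^2)\big]\Big\}.$$

The square bracket is at most $-\epsilon^2$. If $M\ge C_\epsilon m$, it follows that $\|f\|^2\le4U$, and hence

$$\sum_{i,j} c_i\bar c_jS_\eta(x_i-x_j)=\frac1{2\pi}\int_{-\eta}^\eta|f|^2\le\frac{4\eta}\pi\,U.$$

An inequality between non-negative quadratic forms passes to their determinants. So on $I^n$

$$\rho_n^{\mathrm{GUE}}\ge(c/\sqrt M)^n\,e^{-n\sigma^2/8}\det S_{(1-\epsilon)\sqrt M}(x_i-x_j)\qquad\text{if } M\ge C_\epsilon(n+\sigma\sqrt M). \tag{2.21}$$

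## 3. THE OVERCROWDING PROBABILITY

We now average over $A$. Let $n\to\infty$, with $N\ge n^2$ and $0<\sigma=o(\sqrt n)$ depending on $n$. Put

$$L=\ln\frac n{1+\sigma},\qquad\theta=\frac{L}{\sigma^2}, \tag{3.1}$$

$$\Psi(\theta)=\min_{0<q\le1}\left[\pi^2\theta q^2+J(q)\right]. \tag{3.2}$$

When $q$ and $\eta$ are related by (2.5), we have $\eta^2L=\pi^2\theta q^2n^2$. By (2.8) the bracket in (3.2) is convex in $q^2$, and at its minimum

$$k=(1+8\theta)^{-1/2},\qquad\Psi(\theta)=\frac{\varphi(q)}2,\qquad\theta\Psi'(\theta)=\pi^2\theta q^2=\frac{\pi^2(1-k^2)}{8\,\mathbf E(k)^2}\le\frac{\pi^2}8 . \tag{3.3}$$

In particular $\Psi(\theta)\le\pi^2\theta$, and $\Psi(\theta)\sim\pi^2\theta$ as $\theta\to0$. By passing to subsequences, it is enough to treat the two cases $\theta\to0$ and $\theta\ge\theta_0>0$. Below, $\epsilon>0$ is small and fixed, and is sent to zero after $n\to\infty$.

**The cost of an irregular diagonal.** Regularity is controlled by the single quantity $\mathcal M(R)=R\,|G(iR)|$. It is the modulus of the sum of the independent variables $\zeta_j=R/(iR-a_j)$, which satisfy

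$$|\zeta_j|\le1,\qquad N\langle|\zeta_j|^2\rangle\le CR,\qquad N|\langle\zeta_j\rangle|\le CR.$$

The last bound uses $\int_0^\infty|p(E+x)-p(E-x)|\,dx/x<\infty$, which follows from (1.2).

For real $t$ with $|t|\le r|\zeta_j|$ we have $e^t\le1+t+e^r|\zeta_j|^2$. Hence, for every angle $\phi$ and every $r\ge0$,

$$\Big\langle\exp\Big(r\operatorname{Re}e^{-i\phi}\sum\zeta_j\Big)\Big\rangle\le\exp(CRe^r).$$

If $\mathcal M(R)\ge x\ge1$, the real part exceeds $x-1$ for a fraction at least $c/\sqrt x$ of the angles. Averaging over $\phi$ and taking $e^r=x/R$, we find

$$\operatorname{Prob}(\mathcal M(R)\ge x)\le\exp\big[-x\ln(x/R)+Cx\big],\qquad x\ge R\ge1. \tag{3.4}$$

Suppose now that $\mathcal M(R)\le M\le R^2/4$. Then $\sum|iR-a_j|^{-2}=|\operatorname{Im}G(iR)|/R\le M/R^2$. At $z=iR$ the sum in (2.15) has modulus at most $\sqrt M/R$, and solving (2.15) for $\omega$ gives $|\omega|\le3\sqrt M$. By the Schwarz inequality,

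$$|iR-a|^2\le\Big(1+\frac{u^2+R^2}{y^2}\Big)\big((u-a)^2+y^2\big).$$

Therefore

$$|\omega|\le3\sqrt M,\qquad g_u(y^2)\le\frac M{R^2}+\frac M{y^2}\Big(1+\frac{9M}{R^2}\Big)\quad\text{for all }y>0. \tag{3.5}$$

Take $R=\eta\ln\eta$ and $M=(1-\epsilon/2)\eta^2$. For large $\eta$, (3.5) implies (2.11). So (3.4) gives

$$\operatorname{Prob}(A\text{ is not }\eta\text{-regular})\le\exp\big[-(1-\epsilon)\eta^2\ln\eta\big],\qquad\eta\ge\eta_\epsilon. \tag{3.6}$$

**The upper bound.** Let $\eta_0=n/(L+\sigma)$. Then $\eta_0^2/n\to\infty$ and $\ln\eta_0\sim L$. If $\eta\ge\eta_0$ and $q\le1$, then $m\le(1+\pi)n=o(\eta^2)$. Integrating (2.20) and using (2.7), we get, uniformly over such $\eta$ and over $\eta$-regular $A$,

$$\operatorname{Prob}(\mathcal N\ge n\mid A)\le\exp\big[-n^2J(q)+Cn\ln\eta+o(n^2)\big]. \tag{3.7}$$

If $\theta\to0$, take $q=1-\epsilon$. Then (3.7) is at most $e^{-c_\epsilon n^2}$, while (3.6) is $\exp[-(1-\epsilon)^3\pi^2\theta n^2(1+o(1))]$. Hence $\ln P_n\le-(1-o(1))\pi^2\theta n^2$.

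If $\theta\ge\theta_0$, let $\eta_l=(1+\epsilon)^l\eta_0$, with corresponding values $q_l$. Let $l_*$ be the last index with $q_l\le1$. We split $P_n$ according to the first $l$ for which $A$ is $\eta_l$-regular.

For $l=0$ we use (3.7) alone. Since $q_0\le(\theta L)^{-1/2}$, we have $J(q_0)\ge\frac12\ln(\theta L)-C\ge\Psi(\theta)$ for large $n$.

For $1\le l\le l_*$ we multiply (3.6) at $\eta_{l-1}$ by (3.7) at $\eta_l$. Uniformly in $l$, we have $Cn\ln\eta_l+l=o(\eta_l^2\ln\eta_{l-1})$. The product is therefore at most

$$\exp\big[-l-(1-4\epsilon)\eta_l^2L-n^2J(q_l)+o(n^2)\big]\le\exp\big[-l-n^2\Psi((1-4\epsilon)\theta)+o(n^2)\big].$$

The remaining event has probability at most $\exp[-(1-4\epsilon)\pi^2\theta n^2]$, by (3.6) at $\eta_{l_*}$. We add these contributions and use the bound on $\theta\Psi'$ in (3.3). This gives $\ln P_n\le-n^2\Psi(\theta)+o(n^2)$.

**The lower bound.** Let $M$ be an integer with $n\le M=o(N)$. We keep only the configurations with exactly $M$ entries in $[-M,M]$, an interval on which $\nu\ge\Lambda/2$. Thus

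$$P_n\ge\frac{e^{-CM}}{M!}\int_{[-M,M]^M}\Pi(a)\,da. \tag{3.8}$$

Here $\Pi(a)$ is the probability of $\mathcal N\ge n$ given that the first $M$ entries form $A_1=\operatorname{diag}a$ and that the others lie outside $[-M,M]$. Write

$$H=\begin{pmatrix}A_1+V_1&X\\X^*&H_2\end{pmatrix},\qquad T=XH_2^{-1}X^*.$$

The matrix $(A_1+V_1-T)^{-1}$ is a principal submatrix of $H^{-1}$. By interlacing, $H$ has at least as many eigenvalues in $I$ as $A_1+V_1-T$.

To bound $T$ uniformly in $N$ we use random characteristics, a method taken from [13]. The eigenvalues of $H_2$ are the values at $t=1$ of Dyson's Brownian motion $d\lambda_j=dB_j+\sum_{l\ne j}(\lambda_j-\lambda_l)^{-1}dt$, started from the remaining diagonal entries. Put

$$G_t=\sum_j(z_t-\lambda_j)^{-1},\qquad Q_t=\sum_j(z_t-\lambda_j)^{-2},\qquad dz_t=G_t\,dt.$$

Itô's formula gives

$$dG_t=\sum_j\frac{dB_j}{(z_t-\lambda_j)^2},\qquad dQ_t=Q_t^2\,dt+2\sum_j\frac{dB_j}{(z_t-\lambda_j)^3}. \tag{3.9}$$

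Start at $z_0=0$. The mean and variance of $G_0$ are bounded, and $\langle Q_0\rangle\le C/M$. So with probability at least $\frac34$ we have $|G_0|\le C_1$ and $Q_0\le C_1/M$. Stop the process when $|G_t|$ reaches $2C_1$ or $Q_t$ reaches $2C_1/M$. Until then the drift of $Q_t$ is $O(M^{-2})$, and the quadratic variations of $G_t$ and $Q_t$ grow at rates $O(M^{-2})$ and $O(M^{-3})$. By Doob's inequality, the process stops before $t=1$ with probability $O(1/M)$.

If it does not stop, then $|z_1|\le2C_1$ and all eigenvalues of $H_2$ are at distance at least $c\sqrt M$ from $z_1$. Hence $|\operatorname{tr}H_2^{-1}|\le C$ and $\operatorname{tr}H_2^{-2}\le C/M$. The average of $\operatorname{tr}T^2$ over $X$ is $M(\operatorname{tr}H_2^{-1})^2+M^2\operatorname{tr}H_2^{-2}$. Therefore

$$\operatorname{Prob}(\operatorname{tr}T^2\le CM)\ge\tfrac14. \tag{3.10}$$

Next we replace $A_1$ by a Gaussian matrix. Let $V'$ be an independent copy of $V_1$. Its one-point function is at most $C\sqrt M$. By Hadamard's inequality, the joint density of the unordered eigenvalues of $\sqrt\epsilon\,V'$ is at most $(C\sqrt{M/\epsilon})^M/M!$. The law of $V_1-T$ is unitarily invariant. So, with $W=\sqrt\epsilon\,V'+V_1$, (3.8) gives

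$$P_n\ge e^{-\frac12M\ln M-C_\epsilon M}\operatorname{Prob}\big(\|\sqrt\epsilon\,V'\|\le M,\ W-T\in\mathcal E\big).$$

Here $\mathcal E$ is the set of hermitian matrices of norm at most $M/4$ with at least $n$ eigenvalues in $I$.

The matrix $\sqrt\epsilon\,V'-\epsilon W/(1+\epsilon)$ is independent of $W$ and $T$, and has norm at most $M/2$ with probability at least $\frac12$. When this holds together with $W-T\in\mathcal E$ and the event in (3.10), the condition on $V'$ is satisfied. Since $\mathcal E=-\mathcal E$, shifting the Gaussian density and using $\cosh\ge1$ gives

$$\operatorname{Prob}(W-T\in\mathcal E\mid T)\ge e^{-\frac12\operatorname{tr}T^2}\operatorname{Prob}(W\in\mathcal E).$$

It remains to remove the norm condition in $\mathcal E$. Let $\mathcal N_W$ and $\mathcal N'$ count the eigenvalues of $W$ in $I$ and outside $[-M/4,M/4]$. Fischer's inequality $\rho_{n+1}\le\rho_n\rho_1$ gives

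$$\operatorname{Prob}(\mathcal N_W\ge n,\ \mathcal N'\ge1)\le\Big\langle\binom{\mathcal N_W}n\Big\rangle\langle\mathcal N'\rangle\le2^M\operatorname{Prob}(\mathcal N_W\ge n)\,e^{-cM^2}.$$

Altogether,

$$P_n\ge e^{-\frac12M\ln M-C_\epsilon M}\operatorname{Prob}(\mathcal N_W\ge n), \tag{3.11}$$

where $W$ is $\sqrt{1+\epsilon}$ times a GUE matrix of dimension $M$.

If $\theta\to0$, take $M=\lceil(1+\epsilon)^3\pi^2n^2/\sigma^2\rceil$. Then $\sigma=o(\sqrt M)$. The rescaled GUE density converges uniformly to the semicircle in the bulk, so $\langle\mathcal N_W\rangle=(1+\epsilon+o(1))n$. The variance of $\mathcal N_W$ is at most its mean, so the last factor in (3.11) tends to one. Hence $\ln P_n\ge-(1+o(1))\pi^2\theta n^2$.

If $\theta\ge\theta_0$, let $q$ be the minimiser in (3.2). Put $\eta=\pi qn/\sigma$ and $M=\lceil(1+\epsilon)(1-\epsilon)^{-2}\eta^2\rceil$. By (3.3), $M$ is of order $n^2/L$. Also $\sigma\sqrt M=O(n)$, $\sigma^2=O(L)$ and $\frac12\ln M\sim L$. Thus (2.21) applies on the interval $I/\sqrt{1+\epsilon}$, and

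$$\operatorname{Prob}(\mathcal N_W\ge n)\ge2^{-M}\Big\langle\binom{\mathcal N_W}n\Big\rangle\ge e^{-o(n^2)}Z_n(q).$$

Since $\frac12M\ln M=[\pi^2\theta q^2+O(\epsilon)+o(1)]n^2$, we obtain $\ln P_n\ge-n^2\Psi(\theta)-o(n^2)$.

The upper and lower bounds agree in both cases. To evaluate $\Psi=\varphi/2$, put $\tau'=\sqrt{1-\tau^2}$. Legendre's relation gives

$$\frac d{d\tau}\,\frac{\mathbf K(\tau')-\mathbf E(\tau')}{\mathbf E(\tau)}=-\frac{\pi}{2\tau\,\mathbf E(\tau)^2}.$$

We have therefore proved the main result.

**Theorem 1.** *Fix $\lambda>0$ and assume (1.2). Let $n\to\infty$, with $N\ge n^2$ and $0<s=o(\sqrt n)$ otherwise arbitrary. Then*

$$-\frac1{n^2}\ln P_n(s)=\Psi(\theta)+o\big(\min(1,\theta)\big),\qquad\theta=\frac{\Lambda^2}{s^2}\ln\frac n{1+s/\Lambda}, \tag{3.12}$$

*where*

$$\Psi(\theta)=\frac\pi2\,\frac{\mathbf K(k')-\mathbf E(k')}{\mathbf E(k)},\qquad k^2=\frac1{1+8\theta},\qquad k'^2=\frac{8\theta}{1+8\theta}. \tag{3.13}$$

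In particular one may let $N\to\infty$ first. Only the ratio $s/\Lambda$ enters the result, and this ratio is the length of the interval divided by $\lambda/N$. To this order, the probability of overcrowding a given interval does not depend on the density of states.

## 4. STRONG AND WEAK COUPLING LIMITS. THE DROPLET

The variable $\theta$ acts as an effective coupling, which grows logarithmically with $n$.

The coupling is weak when $\sqrt{\ln n}\ll s\ll\sqrt n$. Then $\Psi\sim\pi^2\theta$, and

$$\ln P_n(s)\sim-\pi^2\Lambda^2\,\frac{n^2}{s^2}\,\ln\frac ns. \tag{4.1}$$

This is the cost of a droplet dense enough to put $n$ levels in the interval without compression.

At strong coupling, the expansion $\mathbf K(k')=\ln(4/k)+o(1)$ gives

$$\Psi(\theta)=\tfrac12\ln(128\,\theta)-1+o(1),\qquad\theta\to\infty. \tag{4.2}$$

For fixed $s$ this is (1.4). Hence **every fixed $\Lambda>0$ gives the leading exponent $\frac12n^2\ln\ln n$**, however small or large $\Lambda$ may be.

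Theorem 1 allows $s$ to be arbitrarily small, so it also gives the strength of the repulsion between $n$ levels. Let $\Delta$ be the Vandermonde determinant. In unfolded variables $r_j$, the averaged $n$-point function behaves as $c_n\Delta(r)^2$ when all $r_j\to0$. Indeed $\rho_n^A/\Delta^2$ is continuous, and (2.20) bounds it uniformly in $A$, because every $A$ is $\sqrt N$-regular.

At fixed $n$ and $N$ we therefore have $P_n(s)\sim(c_n/n!)\int_{[0,s]^n}\Delta^2$ as $s\to0$. By Selberg's formula this integral is $(s/4)^{n^2}e^{O(n\ln n)}$. Letting $s$ decrease fast enough with $n$, we obtain

$$c_n^{1/n^2}\sim\frac{e}{\Lambda\sqrt{8\ln n}},\qquad n\to\infty,\ N\ge n^2. \tag{4.3}$$

For the GUE the corresponding quantity is of order $1/n$.

We finally describe the spectrum when the rare event occurs. Fix $s$ and put

$$M_*=\frac{n^2}{2\ln n},\qquad\eta_*=\sqrt{M_*},\qquad R=\eta_*\ln n,\qquad\mathcal M=\mathcal M(R).$$

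Let $q_*$ correspond to $\eta_*$. Theorem 1, (3.3) and (2.8) give $-\ln P_n=n^2[\frac12+J(q_*)+o(1)]$. Combining this with (3.4) and (3.7),

$$\operatorname{Prob}\big(\mathcal M\ge rM_*,\ A\text{ is }\sqrt{r'}\eta_*\text{-regular}\ \big|\ \mathcal N\ge n\big)\le e^{-\frac{n^2}2\left[(1-o(1))r-1-\ln r'-o(1)\right]}. \tag{4.4}$$

This holds uniformly for $r,r'$ between $e^{-3}$ and $2(\ln\ln n)^2$, and also for $r=0$. In that range, (3.5) shows that $\mathcal M\le rM_*$ implies regularity with $r'=(1+\epsilon)r$.

We first locate $\mathcal M$ under the conditioning. The event $\mathcal M\ge(\ln\ln n)^2M_*$ is negligible by (3.4). The event $\mathcal M\le e^{-3}M_*$ is negligible by (4.4) with $r=0$ and $r'=e^{-2}$. Cut the remaining range into slices $r\le\mathcal M/M_*\le(1+\epsilon)r$, and use $r'=(1+\epsilon)^2r$ on each. Since $r-1-\ln r$ is positive away from $r=1$ and grows linearly, we get $\mathcal M/M_*\to1$ in conditional probability.

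Now take $r=1-\epsilon$ and $r'=1-2\epsilon$ in (4.4). With conditional probability tending to one, $A$ is not $\sqrt{r'}\eta_*$-regular. The second condition in (2.11) holds by (3.5), so the first fails, which means that $v(u)>\sqrt{r'}\eta_*$. Thus there are numbers $\epsilon_n\to0$ such that

$$|\mathcal M/M_*-1|\le\epsilon_n,\qquad\operatorname{Im}\omega\ge(1-\epsilon_n)\eta_* \tag{4.5}$$

with conditional probability tending to one.

Consider any sequence of matrices $A$ satisfying (4.5). The function $\hat G(\zeta)=G(\eta_*\zeta)/\eta_*$ is the Stieltjes transform of $M_*^{-1}\sum\delta_{a_j/\eta_*}$. For $0<y\le R$,

$$|G(iy)-G(iR)|\le\frac{R^2}y\sum_j|iR-a_j|^{-2}\le\frac{\mathcal M}y,\qquad |G(iR)|=\frac{\mathcal M}R.$$

The functions $\hat G$ therefore form a normal family in the upper half-plane. Every limit $\hat G_\infty$ satisfies $|\hat G_\infty(iy)|\le1/y$, so it is the transform of a measure of mass at most one. By (3.5), $\omega/\eta_*$ converges along a further subsequence to a point $\omega_\infty=-\hat G_\infty(\omega_\infty)$. Then

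$$1\le\operatorname{Im}\omega_\infty\le|\omega_\infty|=|\hat G_\infty(\omega_\infty)|\le\frac1{\operatorname{Im}\omega_\infty}\le1 .$$

Equality forces $\omega_\infty=i$ and forces the measure to be $\delta_0$. Hence $\hat G(\zeta)\to1/\zeta$.

Keep this sequence $A$, and let $V$ be unconditioned. Apply (3.9) to the full matrix, with $z_0=\eta_*\zeta$ and $\operatorname{Im}\zeta\ge3$. Stop when $|G_t-G_0|=1$. Until then, for $t\le1$, we have $|G_t|\le\eta_*/2$ and $\operatorname{Im}z_t\ge2\eta_*$. The quadratic variation of $G_t$ grows at a rate at most $|G_t|/(\operatorname{Im}z_t)^3\le\eta_*^{-2}$. So with probability tending to one,

$$z_1=\eta_*\big(\zeta+\zeta^{-1}+o(1)\big),\qquad G_1=\eta_*\big(\zeta^{-1}+o(1)\big).$$

The Stieltjes transform of the semicircle law takes the value $\zeta^{-1}$ at $\zeta+\zeta^{-1}$. By Vitali's theorem, $\hat\mu=M_*^{-1}\sum\delta_{\lambda_j/\eta_*}$ converges vaguely to that law, in probability.

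This convergence survives the conditioning. Let $\psi$ be a Lipschitz function supported in $[-b,b]$. Consider the set of $V$ for which $\int\psi\,d\hat\mu$ is within $\epsilon$ of its limit and $\hat\mu([-b-1,b+1])\le2$. For large $n$ it has probability at least $\frac12$. By Gaussian concentration, $V$ lies within Hilbert–Schmidt distance $M_*^{3/4}$ of this set, except with probability at most $\exp(-\frac12M_*^{3/2})$.

By the Hoffman–Wielandt inequality, a change of that size moves all but $M_*^{3/4}$ of the points $\lambda_j/\eta_*$ by at most $M_*^{-1/8}$. It therefore changes $\int\psi\,d\hat\mu$ by $o(1)$. The sequence $A$ was arbitrary, so for large $n$ a deviation of $2\epsilon$ has probability at most $\exp(-\frac12M_*^{3/2})$, uniformly over (4.5). This is $o(P_n)$, which proves the second result.

**Theorem 2.** *Fix $\lambda,s>0$ and assume (1.2). Let $n\to\infty$ with $N\ge n^2$, and put $M_*=n^2/(2\ln n)$. Measure energies from $E$ in units of $\lambda/N$. Conditionally on $\mathcal N\ge n$,*

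$$\frac1{M_*}\sum_j\delta_{a_j/\sqrt{M_*}}\to\delta_0,\qquad\frac1{M_*}\sum_j\delta_{\lambda_j/\sqrt{M_*}}\to\frac1{2\pi}\sqrt{(4-x^2)_+}\;dx, \tag{4.6}$$

*vaguely, in probability.*

So **$n$ compressed levels gather a droplet of about $n^2/(2\ln n)$ levels**. Its mass does not depend on $s$ or $\Lambda$ to leading order, and its radius is $\Lambda n\sqrt{2/\ln n}$ mean spacings.

## Appendix

**Proof of (2.2) and (2.3).** By scaling we may take $\eta=1$, so that the frequencies have modulus at most $m/2$. Turán's lemma, in Nazarov's form [14], states that for a sum of $n$ exponentials $c_je^{i\kappa x_j}$ with real $x_j$, and real intervals $I_1\subset I_2$,

$$\sup_{I_2}|f|\le\big(C|I_2|/|I_1|\big)^{n-1}\sup_{I_1}|f| .$$

Thus $|f(\kappa)|\le(C|\kappa+i|)^n\|f\|$ on the real line. The function $f(\kappa)e^{im\kappa/2}(\kappa+i)^{-n}$ is bounded and analytic in the upper half-plane, so its modulus there is at most $C^n\|f\|$. The lower half-plane is treated in the same way. Hence

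$$|f(\kappa)|\le\|f\|\,e^{Cm(1+|\kappa|)},\qquad\kappa\in\mathbb C,$$

which proves (2.2) for $\delta\ge1$.

For $\delta\le1$ write $\kappa=\frac12(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$. Then $|\zeta|+|\zeta|^{-1}=|\kappa-1|+|\kappa+1|\le2+2\delta$, so $\ln|\zeta|\le\sqrt{2\delta}$. The three circles theorem on $1\le|\zeta|\le5$ gives (2.2).

Finally, (2.2) with $\delta=m^{-2}$ and Cauchy's estimate give $|f'|\le Cm^2\|f\|$ on $[-1,1]$. So $|f|\ge\frac12\|f\|$ on a subinterval of length $c/m^2$, which proves (2.3).

**Proof of (2.7) and (2.8).** For fixed $q$, the leading order in (2.7) is a form of the known large deviation result [6, 7]. We need uniformity down to $q=0$.

Extend $\varphi$ by zero for $q\ge1$. It is non-increasing, and $\varphi(q)\le\frac{\pi^2}2\ln(1/q)$ for $q\le1$. An integration by parts, with $y=\tau/\mathbf E(\tau)$, gives

$$\int_0^1x\,\varphi(q/x)\,dx=q^2\int_q^1\frac{\varphi(y)}{y^3}\,dy=\frac{\varphi(q)}2-\frac{\pi^2q^2}4\int_k^1\frac{d\tau}{\tau^3}=J(q). \tag{A.1}$$

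Differentiating the second expression gives $qJ'=2J-\varphi$, which is the first formula in (2.8). The second follows from $k=\frac\pi2q\,(1+O(q^2))$.

Let $\mu_0>\mu_1>\cdots$ be the eigenvalues of the kernel $S_b(x-x')$ on $[-1,1]$, with $b=\eta\sigma/2=\pi qn/2$. They lie in $(0,1)$, and $Z_n(q)$ is their $n$-th elementary symmetric function. Bonami and Karoui [15, Theorem 2] proved that for $l\ge l_0=\max(3,\lceil 2b/\pi\rceil)$,

$$\ln\mu_l=-\big(l+\tfrac12\big)\,\varphi\Big(\frac{2b}{\pi(l+\frac12)}\Big)+O\big(\ln l+\ln(1+1/b)\big), \tag{A.2}$$

with an absolute implied constant.

Suppose first that $b\ge1/(2n)$. At $l=l_0$ both $\ln\mu_l$ and the main term are $O(\ln n)$, and both are monotone in $l$. So (A.2) holds for every $l\ge0$, with error $O(\ln(n+l))$. Comparing the monotone sum with the integral (A.1),

$$\sum_{l<n}\ln\mu_l=-n^2J(q)+O(n\ln n).$$

Furthermore,

$$\prod_{l<n}\mu_l\le Z_n\le\mu_n^{\,n}\prod_{l\ge0}\Big(1+\frac{\mu_l}{\mu_n}\Big)\le4^n\prod_{l<n}\mu_l\prod_{l\ge2n}\Big(1+\frac{\mu_l}{\mu_n}\Big).$$

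For $l\ge2n$, (A.2) gives $\mu_l/\mu_n\le l^Ce^{-(l-n)\varphi(1/2)}$. The last product is therefore bounded, and (2.7) follows in this range.

Suppose now that $b\le1/(2n)$. Regarding $\kappa$ and $x$ as diagonal matrices, the Harish-Chandra–Itzykson–Zuber formula reads

$$|D(\kappa)|=\frac{|\Delta(\kappa)\Delta(x)|}{\prod_{l<n}l!}\left|\int dU\,e^{i\operatorname{tr}\kappa UxU^*}\right|,$$

where $dU$ is the normalised Haar measure. The trace has modulus at most $nb\le\frac12$, so the last factor lies between $\cos\frac12$ and $1$. By (2.4) and scaling, $\ln Z_n(q)-n^2\ln q$ varies by $O(1)$ over this range. By (2.8), so does $n^2[J(q)+\ln q]$. Hence (2.7) extends from $b=1/(2n)$ to all smaller $b$.

## References

[1] N. Rosenzweig and C. E. Porter, Phys. Rev. 120, 1698 (1960).

[2] A. Pandey, Chaos Solitons Fractals 5, 1275 (1995).

[3] T. Guhr, Phys. Rev. Lett. 76, 2258 (1996).

[4] H. Kunz and B. Shapiro, Phys. Rev. E 58, 400 (1998); arXiv:cond-mat/9802263.

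[5] E. Brézin and S. Hikami, Nucl. Phys. B 479, 697 (1996).

[6] F. J. Dyson, in *Chen Ning Yang: A Great Physicist of the Twentieth Century* (International Press, 1995); M. M. Fogler and B. I. Shklovskii, Phys. Rev. Lett. 74, 3312 (1995).

[7] D. Holcomb and B. Valkó, *Overcrowding asymptotics for the Sine$_\beta$ process*, arXiv:1506.07117; *Large deviations for the Sine$_\beta$ and Sch$_\tau$ processes*, Probab. Theory Relat. Fields 163, 339 (2015).

[8] G. M. Graf and A. Vaghi, Lett. Math. Phys. 79, 17 (2007). For Gaussian perturbations of a fixed matrix see M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, arXiv:1509.01799.

[9] D. Venturelli, L. F. Cugliandolo, G. Schehr and M. Tarzia, arXiv:2209.11732; V. Delapalme, L. F. Cugliandolo, A. K. Hartmann, M. Tarzia and D. Venturelli, arXiv:2607.09444.

[10] P. Biane, Indiana Univ. Math. J. 46, 705 (1997).

[11] T. Shcherbina, J. Math. Phys. Anal. Geom. 5, 396 (2009); T. Claeys, T. Neuschel and M. Venker, arXiv:1712.08432.

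[12] K. Johansson, Commun. Math. Phys. 215, 683 (2001).

[13] P. von Soosten and S. Warzel, Lett. Math. Phys. 109, 905 (2019).

[14] F. L. Nazarov, St. Petersburg Math. J. 5, 663 (1994).

[15] A. Bonami and A. Karoui, *Spectral decay of the sinc kernel operator and approximations by prolate spheroidal wave functions*, arXiv:1012.3881.
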